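# STUDENT'S STATISTIC AND NEAREST NEIGHBOR REGRESSION WITH SKEWED HEAVY-TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample tail bounds for Student's statistic with infinite variance have mostly required symmetry. For any family of laws, we show that one number $\zeta$, defined by an inequality for a single observation, gives the exact Gaussian exponent of the worst-case tail of self-normalized sums of independent variables from the family. If $\zeta>0$ there is an explicit scale-free bound, and if $\zeta=0$ no critical value works. For mean-zero stable laws with exponents in $[\alpha,2]$, $\alpha>1$, and arbitrary scales and skewness, $\zeta$ is the positive zero of the parabolic cylinder function $D_\alpha$. Given a positive lower bound for $\zeta$ and a modulus of continuity, this yields conservative finite-sample confidence intervals and bands for nearest neighbor regression with conditionally independent errors. For i.i.d. pairs with bounded design, a Hölder modulus and a bounded conditional moment of order greater than one, the lower bound can be estimated. The resulting intervals are asymptotically valid whenever $\zeta>0$, even if no limit law exists.

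*AMS subject classifications.* Primary 60E15, 62G15; secondary 60E07, 62G08.

*Key words and phrases.* Self-normalized sums, stable distributions, skewness, nearest neighbor regression, confidence bands.

## 1. Introduction.

Mukerjee (1993) studied nearest neighbor regression with errors of infinite variance. For i.i.d. errors attracted to a stable law, he showed that the Studentized estimator has the limit law of Logan, Mallows, Rice and Shepp (1973). He closed with several obstacles to using this result. The limit depends on an unknown exponent and an unknown skewness. The errors may differ in distribution, and even in exponent. The alternative of a conservative critical value, suggested by Benjamini (1983), was available only under symmetry. We address all of these through one inequality for Student's statistic.

Suppose $Y_i=m(X_i)+Z_i$, $1\le i\le n$, where $X_i\in R^d$ and $m$ is the regression function. Order the observations by $\|x-X_i\|$, breaking ties by index, and let $W_1(x),\dots,W_n(x)$ be the responses in that order. The $k$-nearest neighbor ($k$-NN) estimator is

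$$m_{nk}(x)=\frac1k\sum_{i=1}^kW_i(x).\tag{1.1}$$

Studentizing it leads to self-normalized sums

$$T=S/V,\qquad S=\sum Z_i,\qquad V^2=\sum Z_i^2,\tag{1.2}$$

with $T=0$ when $V=0$. Student's statistic is an increasing function of $T$.

For independent symmetric $Z_i$, conditioning on the $|Z_i|$ gives $P(T\ge x)\le e^{-x^2/2}$ [Efron (1969)]. Bakirov and Székely (2006) found the exact bound for Gaussian scale mixtures, and Pinelis (2006) treated bounded asymmetry. For i.i.d. variables, Giné, Götze and Mason (1997) showed that tightness of $T$ implies sub-Gaussian tails, Griffin (2002) characterized tightness, and Shao (1997) and Jing, Shao and Zhou (2008) found the moderate deviation rates. Li, Liu, Shao, Shi and Xu (2026) characterize asymptotic normality for independent arrays. Inference with skewed infinite-variance errors usually relies on subsampling and on the existence of a limit law [Romano and Wolf (1999), Blanchet, Glynn and Yang (2026)].

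In Section 2 we prove a finite-sample bound for independent, nonidentically distributed variables without symmetry or moments. Its Gaussian exponent is exact for every family of laws. In Section 3 we compute the exponent for stable errors. One consequence is that, for independent mean-zero stable variables with exponents in $[\alpha,2]$, $\alpha>1$, and any scales and skewness,

$$P\{(\alpha-1)|T|\ge a\}\le12ae^{-a^2/2},\qquad a\ge1.$$

The factor $\alpha-1$ can be raised to a constant $z_\alpha$ and no further. In Section 4 we derive confidence intervals and bands for $m$, given a modulus of continuity. Under further assumptions we also remove the need to know anything numerical about the errors. Section 5 has concluding remarks.

## 2. Self-normalized sums.

Put $g_z(x)=\exp(zx-x^2/2)$. For $z\ge0$ let $\mathcal K(z)$ be the class of laws of variables $Z$ such that

$$Eg_z(uZ)\le1\quad\text{for all real }u.\tag{2.1}$$

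This class is closed under mixing and under multiplication by real constants. It decreases as $z$ increases, because

$$g_{\theta z}=g_z^\theta g_0^{1-\theta}\le\theta g_z+(1-\theta)g_0,\qquad0\le\theta\le1.\tag{2.2}$$

Every symmetric law belongs to $\mathcal K(1)$, since $\cosh x\le e^{x^2/2}$.

Let $\mathcal F$ be a family of laws, not all concentrated at zero. Its *index* is the finite number

$$\zeta(\mathcal F)=\sup\{z:\mathcal F\subset\mathcal K(z)\}.$$

The supremum is attained, by Fatou's lemma. Let $p(x)$ be the supremum of $P(|T|\ge x)$ over all finite collections of independent variables, each a constant multiple of a variable with law in $\mathcal F$. Let $p_0(x)\le p(x)$ be the supremum over i.i.d. samples of all sizes from laws in $\mathcal F$.

**Theorem 2.1.** *Let $Z_1,\dots,Z_n$ be independent with laws in $\mathcal K(z)$, $z>0$. Then*

$$P(z|T|\ge a)\le12C_z\,ae^{-a^2/2},\qquad a\ge1,$$

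*where $C_z=1$ for $z\le1$ and $C_z=e^{z^2-1}$ for $z>1$.*

**Theorem 2.2.** *Let $\zeta=\zeta(\mathcal F)$.*

(a) *If $\zeta>0$, then*
$$\lim_{x\to\infty}x^{-2}\log p(x)=\lim_{x\to\infty}x^{-2}\log p_0(x)=-\zeta^2/2.$$

(b) *If $\zeta=0$, then $p_0(x)=1$ for every $x$.*

(c) *$\zeta>0$ if and only if there is a $K<\infty$ such that*
$$|E\,Ue^{-U^2/2}|\le K\,E(1-e^{-U^2/2})$$
*whenever $U=uZ$, with $u$ real and the law of $Z$ in $\mathcal F$.*

Theorem 2.1 rests on the following lemma. Let

$$\psi(a)=\int_0^\infty te^{at-t^2/2}\,dt.$$

This function is increasing. Comparison with the integral over the whole line gives $\psi(a)\ge\sqrt{2\pi}\,ae^{a^2/2}$.

**Lemma 2.3.** *Let $Z_1,\dots,Z_n$ be independent and satisfy* (2.1) *for $u>0$. If $0<\theta<1$ and $y=\theta z$, then*

$$E[\psi(yT);V>0]\le\frac{2e^{y^2}}{1-\theta}.$$

**Proof.** Substituting $t=uV$ gives

$$\psi(yT)I(V>0)=\int_0^\infty u\sum_iZ_i^2\prod_jg_y(uZ_j)\,du.$$

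By independence and Tonelli's theorem, its expectation is

$$\int_0^\infty\sum_iuE[Z_i^2g_y(uZ_i)]\prod_{j\ne i}Eg_y(uZ_j)\,du.\tag{2.3}$$

Define the nonincreasing functions

$$h_j(u)=\theta+(1-\theta)Ee^{-u^2Z_j^2/4}.$$

By (2.1) and (2.2), $Eg_y(uZ_j)\le h_j(u)$. Since $yx-x^2/4\le y^2$, we also have $g_y(x)\le e^{y^2}e^{-x^2/4}$. Therefore

$$uE[Z_i^2g_y(uZ_i)]\le e^{y^2}uE[Z_i^2e^{-u^2Z_i^2/4}]=-\frac{2e^{y^2}}{1-\theta}h_i'(u),\qquad u>0.$$

The integrand in (2.3) is thus at most $2e^{y^2}/(1-\theta)$ times $-(\prod_jh_j)'$. The product decreases from 1 and remains positive, which proves the lemma. □

**Proof of Theorem 2.1.** The bound is trivial for $1\le a\le\sqrt2$. For $a>\sqrt2$ put $b=a^{-2}$ and $\theta=1-b$. Note that $e^{\theta^2z^2}\le C_ze^{\theta^2}$. Markov's inequality and Lemma 2.3 give

$$P(zT\ge a)\le\frac{2C_ze^{\theta^2}e^{-\theta^2a^2/2}}{\sqrt{2\pi}\,(1-\theta)\theta a}
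=C_z\frac{2e^2}{\sqrt{2\pi}}\,ae^{-a^2/2}\,\frac{e^{-5b/2+b^2}}{1-b}.$$

The last fraction is at most 1, because $-\log(1-b)\le b+b^2$ for $b\le1/2$. Also $2e^2/\sqrt{2\pi}<6$. Apply the same bound to the $-Z_i$ and add. □

**Proof of Theorem 2.2.** (a) The upper bound is Theorem 2.1. For the lower bound, fix $z>\zeta$ and choose $U=uZ$ with $\phi=Eg_z(U)>1$. Let $P$ be the law of $U$, and put $dQ=\phi^{-1}g_z\,dP$. The law $Q$ has all moments. Nonnegativity of relative entropy gives

$$E_Q(zU-U^2/2)\ge\log\phi>0,$$

so that $\tau=E_QU/(E_QU^2)^{1/2}>0$.

Form $S,V,T$ from $n$ independent copies of $U$. For $0<\varepsilon<\tau$, the event $A=\{|T/\sqrt n-\tau|\le\varepsilon\}$ has $Q^n$-probability tending to 1. Since $zS-V^2/2\le z^2T^2/2$,

$$P^n(A)=\phi^nE_{Q^n}[e^{-zS+V^2/2};A]\ge\tfrac12e^{-nz^2(\tau+\varepsilon)^2/2}$$

for large $n$. Take $n=\lceil x^2/(\tau-\varepsilon)^2\rceil$, and let $x\to\infty$, $\varepsilon\downarrow0$ and $z\downarrow\zeta$ in turn. Scaling by $u$ does not change $|T|$, so this bounds $p_0$ from below.

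(c) Write $\eta=EUe^{-U^2/2}$ and $q=E(1-e^{-U^2/2})$. For $0<z\le1$ and an absolute constant $C$,

$$0\le g_z(x)-(1+zx)e^{-x^2/2}\le\tfrac12z^2x^2e^{|x|-x^2/2}\le Cz^2(1-e^{-x^2/2}).$$

Hence

$$z\eta-q\le Eg_z(U)-1\le z\eta-(1-Cz^2)q.\tag{2.4}$$

Applying (2.4) to $U$ and $-U$ proves both implications.

(b) Fix $\varepsilon>0$. By (c), for arbitrarily large $K$ there is a $U=uZ$ with $\eta>Kq>0$. Since $\eta\le1$, we have $q\le\varepsilon$ once $K\ge1/\varepsilon$. Take $n=\lceil\varepsilon/q\rceil$ independent copies $U_i$, so that $\varepsilon\le nq\le2\varepsilon$.

With probability at least $1-8\varepsilon$ we have $\sum(1-e^{-U_i^2/2})\le1/4$. On this event every $|U_i|\le1$. Since $1-e^{-x^2/2}\ge x^2/4$ on $[-1,1]$, it follows that

$$V\le1,\qquad\Big|S-\sum U_ie^{-U_i^2/2}\Big|\le1/4.$$

The sum $\sum U_ie^{-U_i^2/2}$ has mean at least $K\varepsilon$ and variance at most $2nq\le4\varepsilon$. By Chebyshev's inequality, for large $K$,

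$$P(T\ge K\varepsilon-5/4)\ge1-12\varepsilon.$$

Let $K\to\infty$ and then $\varepsilon\downarrow0$. □

**Remarks 2.4.** (i) Condition (2.1) is a version, for one observation, of the canonical assumption of de la Peña, Klass and Lai (2004). Integration over $u$ is their method of mixtures. Their inequalities cover dependent variables, but contain a reference scale, an expectation of $V$ or a logarithmic factor in $V$. The step in Lemma 2.3 that appears to be new is to dominate the integrand by the derivative of a monotone product, which removes these terms.

(ii) Independence cannot be replaced by a conditional form of (2.1). A simple random walk stopped when it first reaches $x\sqrt j$ at time $j$ satisfies the conditional form with $z=1$. Yet it has $T\ge x$ with probability tending to 1.

(iii) For a single law, Theorem 2.2 shows that the sequence of i.i.d. self-normalized sums is tight exactly when the index is positive. Part (c) is then a smooth form of Griffin's (2002) criterion. In particular, by the convergence theorem of Logan, Mallows, Rice and Shepp (1973), every mean-zero law attracted to a stable law of exponent in $(1,2)$ has positive index.

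## 3. Stable errors.

Let $G$ be standard normal. For $z>0$ and real $\nu$, using principal powers, put

$$H_\nu(z)=E(z+iG)^\nu.$$

This is the Hermite function $e^{z^2/4}D_\nu(z)$. Lemma 3.2 shows that for $1<\alpha\le2$ it has exactly one positive zero $z_\alpha$, and that

$$\alpha-1\le z_\alpha\le\sqrt{\alpha-1}.\tag{3.1}$$

Let $\mathcal S_\alpha$ consist of all mixtures of mean-zero stable laws with exponents in $[\alpha,2]$, with no restriction on scale or skewness.

**Theorem 3.1.** *For $1<\alpha\le2$, $\zeta(\mathcal S_\alpha)=z_\alpha$. Consequently, for any number of independent variables with laws in $\mathcal S_\alpha$,*

$$P(z_\alpha|T|\ge a)\le12ae^{-a^2/2},\qquad a\ge1.$$

*If $z_\alpha$ is replaced by a larger constant, the inequality fails for some $a$ and some i.i.d. sample from a totally skewed stable law of exponent $\alpha$.*

We write each stable law as a scale mixture of one explicit law and verify (2.1) for that law. We begin with the properties of $H_\nu$ that are needed.

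**Lemma 3.2.** (a) *$H_{\nu+1}=zH_\nu-\nu H_{\nu-1}$. Moreover, $H_\nu>0$ for $\nu\le0$, and $H_\nu(z)\ge z^\nu$ for $0\le\nu\le1$.*

(b) *For $\nu\ge0$,*
$$|H_\nu(z)|/\Gamma(1+\nu)\le e^{z^2/2}e_\nu,\qquad\text{where }e_\nu=2^{-\nu/2}/\Gamma(1+\nu/2).$$

(c) *For $1<\alpha\le2$, $H_\alpha$ is strictly increasing on $(0,\inf ty)$ and has one zero $z_\alpha$ there. This zero satisfies* (3.1) *and is strictly increasing in $\alpha$.*

**Proof.** (a) The recurrence is Gaussian integration by parts. Taking expectations in the gamma integral for $(z+iG)^\nu$ gives

$$H_\nu(z)=\frac1{\Gamma(-\nu)}\int_0^\infty\{e^{-zv-v^2/2}-t_\nu(v)\}v^{-1-\nu}\,dv.\tag{3.2}$$

Here $t_\nu(v)$ equals $0$ for $\nu<0$, $1$ for $0<\nu<1$, and $1-zv$ for $1<\nu<2$. Without the factor $e^{-v^2/2}$, the formula gives $z^\nu$. Both inequalities follow, since $\Gamma(-\nu)<0$ for $0<\nu<1$, $H_0=1$ and $H_1=z$.

(b) Write $H_\nu(z)$ as the integral of $w^\nu e^{(w-z)^2/2}/(i\sqrt{2\pi})$ along $\operatorname{Re}w=z$, and move the path to the imaginary axis. This gives $|H_\nu(z)|\le e^{z^2/2}E|G|^\nu$. By the duplication formula, $E|G|^\nu=\Gamma(1+\nu)e_\nu$.

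(c) We have $H_\alpha'=\alpha H_{\alpha-1}>0$, while $H_\alpha(0+)=\cos(\pi\alpha/2)E|G|^\alpha<0$ and $H_\alpha(z)\sim z^\alpha$ at infinity. This gives the unique zero, and $z_2=1$.

Let $\alpha<2$ and $z=z_\alpha$. Let $\mu$ be the mean of the probability density proportional to $v^{1-\alpha}e^{-zv-v^2/2}$ on $(0,\infty)$. By (3.2) and the recurrence, $H_{\alpha-1}=(z+\mu)H_{\alpha-2}$. Thus $H_\alpha(z)=0$ reads

$$z(z+\mu)=\alpha-1.$$

Integration by parts shows that $v(z+v)$ has mean $2-\alpha$ under the same density, so $\mu(z+\mu)\le2-\alpha$. Adding the two relations gives $z+\mu\le1$, and (3.1) follows.

Finally, consider $h(v)=e^{-zv-v^2/2}-1+zv$. It is negative exactly when $zv<1$ and $\sum_{j\ge2}z^jv^{j-2}/j<1/2$. It therefore changes sign once, from negative to positive, at some $v_0$. For $1<\beta<\alpha$,

$$\Gamma(-\beta)H_\beta(z)=\int_0^\infty h(v)v^{-1-\alpha}(v^{\alpha-\beta}-v_0^{\alpha-\beta})\,dv>0.$$

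Hence $z_\beta<z_\alpha<1$. □

The variable $R_\alpha$ below has a Boolean stable law. Factorizations of this kind appear in Zolotarev (1986) and Arizmendi and Hasebe (2016); we derive the one we need.

**Lemma 3.3.** *For $1<\alpha\le2$ there is a mean-zero variable $R_\alpha$, equal to $1$ with probability $1/\alpha$ and negative otherwise, such that*

$$Ee^{xR_\alpha}=\sum_{j\ge0}\frac{x^{\alpha j}}{\Gamma(1+\alpha j)},\qquad\operatorname{Re}x>0.\tag{3.3}$$

*Every nondegenerate mean-zero stable variable of exponent $\beta\in(1,2]$ is distributed as $MR_\gamma$ or $-MR_\gamma$, for some $\gamma\in[\beta,2]$ and some positive $M$ independent of $R_\gamma$.*

**Proof.** Let $R_2$ be a symmetric sign. For $\alpha<2$, the series in (3.3), as a function of $x>0$, has Laplace transform $w^{\alpha-1}/(w^\alpha-1)$. In the plane cut along $(-\infty,0]$, its only pole is at 1, with residue $1/\alpha$. Folding the inversion contour around the cut shows that the series equals

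$$\frac{e^x}\alpha+\frac{|\sin\pi\alpha|}\pi\int_0^\infty\frac{e^{-xv}v^{\alpha-1}}{v^{2\alpha}-2v^\alpha\cos\pi\alpha+1}\,dv.$$

The series is $1+o(x)$ as $x\downarrow0$. This formula therefore defines a probability law of mean zero, and (3.3) follows by analytic continuation.

Let $\Sigma_b$, $0<b\le1$, be positive with $Ee^{-x\Sigma_b}=e^{-x^b}$. Then $E\Sigma_b^{-j}=\Gamma(1+j/b)/j!$. With independent factors, put $L_\gamma=\Sigma_{1/\gamma}^{-1/\gamma}R_\gamma$. By (3.3),

$$Ee^{xL_\gamma}=e^{x^\gamma},\tag{3.4}$$

first for $x>0$ and then for $\operatorname{Re}x\ge0$.

Up to scale, a mean-zero stable law of exponent $\beta$ has characteristic function

$$\exp\{-|t|^\beta e^{-i\pi\beta(\rho-1/2)\operatorname{sgn}t}\},\qquad1-1/\beta\le\rho\le1/\beta,$$

where $\rho$ is the probability of a positive value [Zolotarev (1986)]. After a change of sign we may assume $\rho\ge1/2$. Put $\gamma=1/\rho$. By (3.4), the independent product $\Sigma_{\beta/\gamma}^{1/\gamma}L_\gamma$ has this characteristic function. □

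**Lemma 3.4.** *The law of $R_\alpha$ belongs to $\mathcal K(z_\alpha)$.*

**Proof.** The case $\alpha=2$ follows from symmetry. Let $\alpha<2$, $R=R_\alpha$, $z=z_\alpha$ and $u>0$.

We first treat $-uR$. The function $\bar g(x)=g_1(\min\{x,1\})$ is concave on $[0,\infty)$ and dominates $g_1$ there. Given $R<0$, the mean of $-R$ is $1/(\alpha-1)\ge1$. Jensen's inequality and concavity give

$$\begin{aligned}Eg_1(-uR)-1&\le\frac{g_1(-u)-1}\alpha+\frac{\alpha-1}\alpha\Big\{\bar g\Big(\frac u{\alpha-1}\Big)-1\Big\}\\&\le\frac{g_1(-u)+\bar g(u)-2}\alpha.\end{aligned}$$

The last expression is nonpositive for $u\le1$, since $\cosh u\le e^{u^2/2}$, and it decreases for $u\ge1$. By (2.2), $Eg_z(-uR)\le1$. [This half also follows from the lemma of Bercu and Touati (2008) on variables that are heavy on the left.]

Now let $F(u)=Eg_z(uR)$. The only positive value of $R$ is 1, so $F$ decreases for $u\ge z$. It is enough to consider $u\le z$. Since $g_z(x)=Ee^{(z+iG)x}$, formula (3.3) gives

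$$F(u)=\sum_{j\ge0}\frac{u^{\alpha j}H_{\alpha j}(z)}{\Gamma(1+\alpha j)}.\tag{3.5}$$

The interchange is justified because the series of absolute values in (3.3) is at most $e^{|x|}$. The term $j=0$ is 1, and the term $j=1$ vanishes. We show that the term $j=2$ is negative and outweighs all later terms.

Suppose $\alpha\le3/2$, and put $\delta=2\alpha-2$. Lemma 3.2(a) gives $H_{\delta+1}\le zH_\delta$. With $z^2\le\alpha-1$, this yields

$$-H_{2\alpha}\ge(\delta+1-z^2)H_\delta\ge\alpha z^{2\alpha-2}.$$

Suppose $\alpha>3/2$, and put $\delta=2\alpha-3$. Then $1<\delta+1<\alpha$, so $H_{\delta+1}(z)>0$ by Lemma 3.2(c). Two applications of the recurrence give

$$-H_{2\alpha}=(\delta+2-z^2)H_{\delta+1}+(\delta+1)zH_\delta\ge(2\alpha-2)z^{2\alpha-2}.$$

As $z\le1$, in both cases

$$-H_{2\alpha}(z)\ge\max\{1,2\alpha-2\}\,z^\alpha.\tag{3.6}$$

Log-convexity gives $\Gamma(x+h)/\Gamma(x)\ge(x+h-1)^h$ for $x\ge1$ and $0<h\le1$. Therefore, for $\nu\ge3\alpha$,

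$$\frac{u^\alpha e_{\nu+\alpha}}{e_\nu}\le\Big(\frac{u^2}{\nu+\alpha}\Big)^{\alpha/2}\le\Big(\frac{\alpha-1}{4\alpha}\Big)^{\alpha/2}\le\frac14.$$

For the last step, use the bound $16^{-1/2}$ if $\alpha\le4/3$ and $8^{-2/3}$ otherwise. Lemma 3.2(b), (3.5) and (3.6) now give

$$F(u)-1\le\frac{u^{2\alpha}z^\alpha}{\Gamma(1+2\alpha)}\Big[\tfrac43e^{(\alpha-1)/2}B(\alpha)-\max\{1,2\alpha-2\}\Big],\tag{3.7}$$

where $B(\alpha)=2^{-3\alpha/2}\Gamma(1+2\alpha)/\Gamma(1+3\alpha/2)$. We have

$$(\log B)''=\sum_{j\ge1}\{(\alpha+j/2)^{-2}-(\alpha+2j/3)^{-2}\}>0.$$

Also $B(1)=4/(3\sqrt{2\pi})<0.54$ and $B(2)=1/2$, so $B<0.54$ on $[1,2]$.

The function $0.72e^{(\alpha-1)/2}$ is below $0.93$ on $[1,3/2]$. On $[3/2,2]$ it is convex and lies below $2\alpha-2$ at both endpoints, hence throughout. The bracket in (3.7) is therefore negative. □

**Proof of Theorem 3.1.** Lemmas 3.3 and 3.4 and closure under mixing place each stable law in $\mathcal S_\alpha$ in some $\mathcal K(z_\gamma)$ with $\gamma\ge\alpha$. By Lemma 3.2(c), $\mathcal S_\alpha\subset\mathcal K(z_\alpha)$.

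Conversely, (3.4) gives

$$Eg_z(uL_\alpha)=E\exp\{u^\alpha(z+iG)^\alpha\}=1+u^\alpha H_\alpha(z)+o(u^\alpha),\qquad u\downarrow0.$$

Dominated convergence applies because (3.4) implies $\operatorname{Re}(z+iG)^\alpha\le z^\alpha$. For $z>z_\alpha$ the expression exceeds 1 at small $u$. Thus $L_\alpha$ alone has index $z_\alpha$. Theorems 2.1 and 2.2(a) complete the proof. □

**Remarks 3.5.** (i) The number $z_\alpha^2/2$ is not new. It is the tail exponent of the totally skewed i.i.d. limit law, conjectured by Logan, Mallows, Rice and Shepp (1973) and established by Shao (1997). Theorem 3.1 shows that no choice of sample size, weights, random scales, skewness or larger exponents produces a worse exponent.

(ii) The proof uses only a bound on the imbalance of signs. Any mean-zero stable law of exponent in $(1,2]$ with $\max\{P(Z>0),P(Z<0)\}\le1/\alpha$ belongs to $\mathcal K(z_\alpha)$.

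## 4. Confidence intervals.

We use the independent observations regression model of Brunk (1970), in which the design may be fixed or arbitrarily dependent. Consider the following assumptions:

(4.1) given $X_1,\dots,X_n$, the errors are independent with laws in $\mathcal K(z)$, for some fixed $0<z\le1$;

(4.2) $|m(x)-m(x')|\le\omega(\|x-x'\|)$ for all $x,x'$, where $\omega$ is known and nondecreasing.

The norm is Euclidean. Let $\omega_k(x)$ be the value of $\omega$ at the distance from $x$ to its $k$th nearest neighbor. Put

$$A_k^2(x)=\sum_{i=1}^k\{W_i(x)-m_{nk}(x)\}^2,\qquad
\Delta_k(x,t)=\omega_k(x)+\frac{t\{A_k(x)+\sqrt k\,\omega_k(x)\}}{\sqrt{k(k-t^2)}},$$

with $\Delta_k=\infty$ if $k\le t^2$.

**Theorem 4.1.** *Assume* (4.1) *and* (4.2), *and let $a\ge1$.*

(a) *For each $x$ and $k\le n$,*
$$P\{|m_{nk}(x)-m(x)|>\Delta_k(x,a/z)\}\le12ae^{-a^2/2}.$$

(b) *With probability at least $1-12n^{2d+1}ae^{-a^2/2}$,*
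$$|m_{nk}(x)-m(x)|\le\Delta_k(x,a/z)\quad\text{for all }x\in R^d\text{ and all }k\le n.$$

**Proof.** Condition on the design and put $t=a/z$. Let $\bar Z$ be the average error of the $k$ neighbors, and let $A^2$ be the sum of squared deviations of these errors from $\bar Z$. By Theorem 2.1, outside an event of probability at most $12ae^{-a^2/2}$,

$$k^2\bar Z^2\le t^2(k\bar Z^2+A^2).$$

For $k>t^2$ this gives $|\bar Z|\le tA/\sqrt{k(k-t^2)}$. By (4.2),

$$A\le A_k(x)+\sqrt k\,\omega_k(x),\qquad|m_{nk}(x)-m(x)|\le|\bar Z|+\omega_k(x).$$

This proves (a).

For (b) we count orderings, as in Lemma 2.6 of Mukerjee (1993). The ordering at $x$ is determined by the signs of the $N=n(n-1)/2$ affine functions $\|x-X_i\|^2-\|x-X_j\|^2$. The number of sign patterns, zeros included, is at most $\sum_{j\le d}2^j\binom Nj\le n^{2d}$ [Edelsbrunner (1987)]. There are thus at most $n^{2d+1}$ neighbor sets. Apply Theorem 2.1 to each. □

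For errors in $\mathcal S_\alpha$, Theorem 4.1 applies with $z=z_\alpha$. We next estimate $z$. Assume that

(4.3) the pairs $(X_i,Y_i)$ are i.i.d., $X_1$ is bounded, $\omega(h)\le Lh^s$ for some $L,s>0$, and $E(Z_1|X_1)=0$ and $E(|Z_1|^r|X_1)\le\sigma_r<\infty$ for some unknown $r\in(1,2]$ and $\sigma_r$.

Let $k_0=\lceil\sqrt n\rceil$ and $\hat Z_i=Y_i-m_{nk_0}(X_i)$. Define

$$\Lambda_n(Q,u,z)=\frac1n\sum_{i=1}^nI(X_i\in Q)\{g_z(u\hat Z_i)-1\}.$$

Let $\hat z_n$ be the largest $z\in[0,1]$ such that $\Lambda_n(Q,u,z)\le1/\log n$ for all $|u|\le\log n$ and all half-open dyadic cubes $Q$ with side in $[1/n,1]$. The value $z=0$ always qualifies.

**Theorem 4.2.** *Assume* (4.1)–(4.3), *and let $z_*\in(0,1]$ be the largest value, possibly unknown, for which* (4.1) *holds. Then $\hat z_n\to z_*$ in probability. For any fixed $0<\kappa<1$, both parts of Theorem* 4.1 *hold with $z$ replaced by $\kappa\hat z_n$, after adding $o(1)$ to the error probabilities.*

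**Proof.** We first bound the error in the residuals. Cover the support of $X_1$ by $O(n^{1/4})$ cubes of side $n^{-1/(4d)}$. Only $O(n^{3/4})$ design points lie in cubes with fewer than $k_0$ points. Every other design point has its $k_0$ neighbors within distance $O(n^{-1/(4d)})$.

By the inequality of von Bahr and Esseen (1965), an average of $k_0$ errors has conditional $r$th absolute moment at most $2\sigma_rk_0^{1-r}$. Together these facts give, for some $c>0$,

$$n^{-1}\sum|\hat Z_i-Z_i|=O_p(n^{-c}).$$

Put $\Lambda(Q,u,z)=E[I(X_1\in Q)\{g_z(uZ_1)-1\}]$. For $0\le z\le1$, the function $g_z(x)$ and its derivatives in $x$ and $z$ are bounded. Replacing $\hat Z_i$ by $Z_i$ therefore changes $\Lambda_n$ by $O_p(n^{-c}\log n)$, uniformly. Rounding $u$ and $z$ to a grid of mesh $1/n$ then costs $O_p(1/n)$, since $E|Z_1|<\infty$. The numbers of grid points and of relevant cubes are polynomial in $n$. Hoeffding's inequality gives

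$$\sup|\Lambda_n-\Lambda|=o_p(1/\log n)\tag{4.4}$$

over the range used to define $\hat z_n$. Since $\Lambda(Q,u,z_*)\le0$, we obtain $P(\hat z_n\ge z_*)\to1$.

Let $z_*<z'\le1$. For some rational $u$, we have $E[g_{z'}(uZ_1)|X_1]>1$ with positive probability. By martingale convergence along the dyadic partitions, $\Lambda(Q,u,z')>0$ for some dyadic $Q$ of side at most 1. The function $\Lambda(Q,u,\cdot)$ is convex and nonpositive at 0, so it is at least $\Lambda(Q,u,z')$ on $[z',1]$. By (4.4), $P(\hat z_n<z')\to1$.

Thus $P(\kappa\hat z_n\le z_*)\to1$. Since $\Delta_k(x,t)$ increases with $t$, the last assertion follows from Theorem 4.1. □

Theorem 4.2 includes the estimation of a mean: take $X_1$ constant, $\omega=0$ and $k=n$. The next result shows that conservativeness cannot be avoided on this class of laws. It applies to any resampling interval that is asymptotically equivalent to Student's interval on bounded data. The proof iterates the rare-atom argument of Bahadur and Savage (1956).

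**Proposition 4.3.** *Let $I_n$ be intervals computed from an i.i.d. sample. Suppose there is a $C>0$ such that $P_F\{|I_n|\le C\sigma(F)/\sqrt n\}\to1$ for every nondegenerate $F$ with finite support, where $\sigma(F)$ is the standard deviation. Then for each $0<\varepsilon<1$ there is a law $F$ with mean $\mu$ and all moments of order less than $2$, whose centered version has positive index, such that*

$$\liminf_nP_F(\mu\in I_n)\le4\varepsilon.$$

**Proof.** Let $N=\lceil1/\varepsilon\rceil$, and let $F_0$ be uniform on $\{-1,1\}$. Given $F_{j-1}$, with mean $\mu_{j-1}$ and standard deviation $\sigma_{j-1}$, choose a large $n_j$ and put

$$p_j=\varepsilon/n_j,\qquad c_j=C\sigma_{j-1}/\sqrt{n_j}.$$

An interval of length at most $c_j$ meets at most one of the sets $\mu_{j-1}+c_j[2l-\frac14,2l+\frac14]$, $1\le l\le N$. For large $n_j$, one of these sets, say $J_j$ with $l=l_j$, is therefore met by $I_{n_j}$ with $F_{j-1}$-probability at most $2\varepsilon$. Put

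$$y_j=\mu_{j-1}+2l_jc_j/p_j,\qquad F_j=(1-p_j)F_{j-1}+p_j\delta_{y_j}.$$

Then $\mu_j$ is the center of $J_j$.

Let $n_j$ increase so fast that $2\le y_j\uparrow\infty$, that $\sum p_jy_j^r<\infty$ for all $r<2$, and that

$$\sum_jp_j\le\tfrac12,\qquad n_j\sum_{i\ge j}p_i\le2\varepsilon,\qquad2Nc_1\le\tfrac14,\qquad2Nc_{j+1}\le c_j/8.$$

The laws $F_j$ converge in total variation to a law $F$ with the required moments. Its mean $\mu$ lies in $[0,1/2]$ and in every $J_j$. Samples of size $n_j$ from $F$ and $F_{j-1}$ differ in total variation by at most $2\varepsilon$. Hence $P_F(\mu\in I_{n_j})\le4\varepsilon$.

It remains to check Theorem 2.2(c). Let $Y$ have law $F$, and define $\eta$ and $q$ as in (2.4) for $U=u(Y-\mu)$. Since $|Y-\mu|\ge1/2$, the ratio $|\eta|/q$ is bounded for $|u|\ge1/2$.

For $0<|u|<1/2$, let $j$ be the first index with $|u|(y_j-\mu)>1$. Then $|U|\le1$ on the support of $F_{j-1}$. Also $F\ge F_{j-1}/2$ and $F\{y_j\}\ge p_j/2$. Using $EU=0$, we get

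$$|\eta|=|EU(1-e^{-U^2/2})|\le q+4N|u|c_j,\qquad q\ge(u^2\sigma_{j-1}^2+p_j)/8.$$

Finally, $|u|c_j=C|u|\sigma_{j-1}\sqrt{p_j/\varepsilon}\le4Cq/\sqrt\varepsilon$. The ratio is bounded here as well. □

**Remarks 4.4.** (i) For $k\ge2t^2$ we have $\Delta_k(x,t)\le3\omega_k(x)+\sqrt2\,tV/k$, where $V$ is formed from the errors of the neighbors. Under a bounded conditional $r$th moment, $1<r\le2$, we have $V/k=O_p(k^{1/r-1})$ for deterministic $k$. The width adjusts to the tails without knowledge of $r$. Since Theorem 4.1(b) holds for all $k$ at once, with $a$ of order $\sqrt{\log n}$, one may choose $k$ at each $x$ to minimize the width.

(ii) By Remark 2.4(iii), the i.i.d. errors of Theorem 4.1 in Mukerjee (1993) satisfy the error assumptions of Theorem 4.2. So do errors that are bounded multiples, depending on $x$, of finitely many such laws with different exponents and skewness.

## 5. Concluding remarks.

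For independent variables, the property that permits a finite-sample Gaussian bound for Student's statistic is a positive index. It is necessary and sufficient, it determines the exact exponent, and for stable laws with exponents in $[\alpha,2]$ it equals $z_\alpha$. Symmetry, identical distributions and a limit law are all unnecessary.

We have proved sharpness of the exponent only. At the 5% level, Theorem 2.1 with $z\le1$ requires $a\approx3.69$, against 1.96 for a normal tail, although the ratio tends to 1 as the level decreases. The best prefactor remains open. So does the question whether the totally skewed limit law is exactly least favorable in $\mathcal S_\alpha$ at small fixed levels. Finally, Theorem 4.2 is a statement about each fixed distribution; its error term is not claimed to be uniform.

## REFERENCES

ARIZMENDI, O. and HASEBE, T. (2016). Classical scale mixtures of Boolean stable laws. *Trans. Amer. Math. Soc.* **368** 4873–4905.

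BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

BAKIROV, N. K. and SZÉKELY, G. J. (2006). Student's $t$-test for Gaussian scale mixtures. *J. Math. Sci.* **139** 6497–6505.

BENJAMINI, Y. (1983). Is the $t$ test really conservative when the parent distribution is long-tailed? *J. Amer. Statist. Assoc.* **78** 645–654.

BERCU, B. and TOUATI, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

BLANCHET, J., GLYNN, P. and YANG, W. (2026). Statistical inference for stochastic gradient descent: Beyond finite variance. arXiv:2605.26000.

BRUNK, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 177–195. Cambridge Univ. Press.

DE LA PEÑA, V. H., KLASS, M. J. and LAI, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32** 1902–1933.

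EDELSBRUNNER, H. (1987). *Algorithms in Combinatorial Geometry.* Springer, Berlin.

EFRON, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

GINÉ, E., GÖTZE, F. and MASON, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

GRIFFIN, P. S. (2002). Tightness of the Student $t$-statistic. *Electron. Comm. Probab.* **7** 181–190.

JING, B.-Y., SHAO, Q.-M. and ZHOU, W. (2008). Towards a universal self-normalized moderate deviation. *Trans. Amer. Math. Soc.* **360** 4263–4285.

LI, X., LIU, S.-H., SHAO, Q.-M., SHI, H. and XU, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

LOGAN, B., MALLOWS, C., RICE, S. and SHEPP, L. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1** 788–809.

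MUKERJEE, H. (1993). Nearest neighbor regression with heavy-tailed errors. *Ann. Statist.* **21** 681–693.

PINELIS, I. (2006). Student's $t$-test without symmetry conditions. arXiv:math/0606160.

ROMANO, J. P. and WOLF, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika* **50** 55–69.

SHAO, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

VON BAHR, B. and ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

ZOLOTAREV, V. M. (1986). *One-Dimensional Stable Distributions.* Amer. Math. Soc., Providence, RI.
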